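# THE LARGEST VALID RESAMPLE SIZE FOR THE SMOOTHED BOOTSTRAP: HÖLDER DENSITIES WITH TAILS AND ZEROS

Claude

*Autonomous unpublished manuscript*

A probability distribution is fitted to $n$ observations from a density $f$ on $\mathbb R^d$ with Hölder exponent $\beta$, and $m$ points are drawn from it independently. We determine, density by density, when these points can be made indistinguishable in total variation from a sample from $f$. Up to a doubling of $m$, this is consistency of the $m$ out of $n$ bootstrap for every statistic. For $n^{1/3}\le m\le n$, the condition is
$$\frac{m^2}{n^2}\int\min\Big\{nf(x),\ \Big(\frac{n^2}{mf(x)}\Big)^{d/(2\beta+d)}\Big\}\,dx\to0 .$$
One estimator, which uses the smoothness constants but not $f$, is valid whenever the condition holds. When it fails, no estimator is valid uniformly over a neighbourhood of $f$. This is proved for every Hölder density if $d\le2$ or $\beta\le2$, and under a flatness condition in general. For $\beta>d/4$ we obtain the exact order of the critical $m$ for normal and Student densities. Over all densities supported in a cube with a given, sufficiently large Hölder constant, it is $n^{(4\beta+d)/(4\beta+3d)}$, for every $d$ and every $\beta>d/4$.

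*Key words and phrases.* Bias reduction, bona fide density estimator, local minimax bound, smoothed bootstrap, variable bandwidths.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent with density $f$. A kernel of order greater than two reduces the bias of a density estimate, but the estimate may be negative, and then no sample can be drawn from it. The transformation estimator of Ruppert and Cline (1994) avoids this defect. With $\hat F_t$ the distribution function of $\hat f_t$, its iterates satisfy
$$\hat f_{t+1}(x)=\hat f_t(x)\cdot\frac1{nh}\sum_{i=1}^nK\Big(\frac{\hat F_t(x)-\hat F_t(X_i)}h\Big).\tag{1.1}$$
Each iterate is thus a pilot estimate times a nonnegative correction. Hössjer and Ruppert (1995), referred to below as HR, showed that every correction cancels the leading bias of its pilot. Their expansion holds at a point where $f(x)>0$. Its bias term has powers of $f(x)$ in the denominators, and their Remark 4.5 identifies the tails as the weak point of the method. Other nonnegative estimators of higher order are studied by Abramson (1982), Jones, Linton and Nielsen (1995) and Giné and Sang (2010).

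We ask how well any estimator can perform in resampling, where positivity is indispensable, and what the tails and zeros of $f$ cost there. By an *estimator* we mean a probability measure $\hat P$ on $\mathbb R^d$ that depends on the data and possibly on independent randomization. Let $P_f$ be the law with density $f$, and put
$$\Delta_m(\hat P,f)=\big\|E_f\hat P^{\,m}-P_f^m\big\|_{TV},\tag{1.2}$$
where the powers are product measures. The first measure in (1.2) is the law of a resample of size $m$, or of $m$ independent outputs of a fitted generative model. We call $\hat P$ *valid* if $\Delta_m\to0$.

Validity amounts to consistency of the bootstrap for all statistics. Indeed, with the supremum taken over measurable $T:(\mathbb R^d)^m\to[0,1]$,
$$\Delta_m\le\sup_TE_f\big|\hat P^mT-P_f^mT\big|\le(3\Delta_{2m})^{1/2}.\tag{1.3}$$
To get the second inequality, expand $E_f(\hat P^mT-P_f^mT)^2$ and use $(\hat P^mT)^2=\hat P^{2m}(T\otimes T)$.

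The empirical distribution is valid exactly when $m=o(\sqrt n)$, since larger resamples contain ties; see Politis and Romano (1994) and Bickel, Götze and van Zwet (1997). Smoothing is known to help for particular statistics [Hall, DiCiccio and Romano (1989)]. Putter and van Zwet (1996) study the choice of $\hat P$ for a given sequence of functionals.

We show that the best that smoothing can do for all statistics together is governed by
$$\Psi_{n,m}(f)=\frac{m^2}{n^2}\int\min\Big\{nf(x),\Big(\frac{n^2}{mf(x)}\Big)^{\gamma}\Big\}\,dx,\qquad\gamma=\frac d{2\beta+d}.\tag{1.4}$$
Let $f$ be $\beta$-Hölder. If $d\ge3$ and $\beta>2$, suppose also that Assumption 2 below holds. For $n^{1/3}\le m\le n$, Theorem 3.1 gives a single estimator with $\Delta_m\le C\Psi_{n,m}(f)^{1/2}$. It also shows that $\Psi_{n,m}(f)\to0$ is necessary for validity over a neighbourhood of $f$, even if the centre $f$ is known. No logarithmic factor separates the two statements. For $d=1$ and $\beta=2$, the critical resample sizes have the following orders.

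| Density | Critical $m$ |
|---|---|
| Cauchy | $n^{15/23}$ |
| Worst case supported in $[0,1]$ | $n^{9/11}$ |
| Normal | $n^{9/11}(\log n)^{3/11}$ |
| Biweight | $n^{8/9}$ |

In the last case the regions of low density are negligible, and the exponent is the one familiar from goodness-of-fit testing [Ingster (1987)]. In the other cases the answer is decided where a smoothing window holds a bounded expected number of observations. There the estimator must be nonnegative and still have a relative bias that is a negative power of $n$. To achieve this we keep the form of (1.1), a pilot times a correction, and the cancellation explained in Remark 4.8 of HR. We replace the kernel correction by a bounded one that removes the error of the pilot to any fixed order.

The closest earlier work is on sample amplification [Axelrod, Garg, Sharan and Valiant (2020); Axelrod, Garg, Han, Sharan and Valiant (2022)]. It uses the same distance, and finds that about $n/\sqrt k$ points can be added to a sample in regular models of dimension $k$. The output there may be dependent and may contain the data, whereas ours is drawn independently from one fitted distribution. That sampling can be easier than learning is also known under privacy constraints [Raskhodnikova, Sivakumar, Smith and Swanberg (2021)]. Criteria that depend on the individual density and separate a bulk from a tail were obtained for testing by Valiant and Valiant (2017), Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021). Their functionals differ from (1.4), which contains a negative power of $f$.

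Section 2 lists the assumptions. Section 3 states the main result, derives it from three lemmas and evaluates (1.4) in examples. Section 4 contains remarks, and the lemmas are proved in the Appendix.

## 2. Assumptions and notation.

Fix $d\ge1$ and $\beta,L,L'>0$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree less than $\beta$, and let $D$ be its dimension.

ASSUMPTION 1. The function $f$ is a probability density on $\mathbb R^d$. For every $x$ there is a $P_x\in\mathcal P$ with
$$|f(z)-P_x(z)|\le L|z-x|^\beta,\qquad z\in\mathbb R^d.\tag{2.1}$$

ASSUMPTION 2. At least one of the following holds:

(a) $\beta(d-2)<d$, or equivalently $\beta\gamma<1$;

(b) $f(z)\le L'\{f(x)+|z-x|^\beta\}$ for all $x$ and $z$.

Condition (a) always holds for $d\le2$. For $\beta\le2$, condition (b) follows from Assumption 1 with $L'=2\max(1,L)$, because then $f(z)+f(2x-z)\le2f(x)+2L|z-x|^\beta$. For general $\beta$ it holds with some $L'$ if $f^{1/\beta}$ is Lipschitz, as it is for normal and Student densities. It is a version of the flatness condition of Ray and Schmidt-Hieber (2017).

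Unless stated otherwise, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $d,\beta,L,L'$. Under Assumption 1, $f\le F$ for a constant $F=F(d,\beta,L)$, since the integral of $|P_x|$ over the unit ball around $x$ is bounded.

Throughout, $n^{1/3}\le m\le n$ and $\theta=m/n$. For smaller $m$ the ordinary bootstrap is already valid. Put
$$\kappa(y)=\min\Big\{ny,\Big(\frac n{\theta y}\Big)^\gamma\Big\},\qquad y_0=\big(n^{d-2\beta}m^{-d}\big)^{1/(2\beta+2d)},\tag{2.2}$$
with $\kappa(0)=0$. The two terms in the minimum agree at $y_0$, and $y_0\ge1/n$. Moreover
$$\kappa(ty)\le\max(t,t^{-\gamma})\,\kappa(y),\qquad t>0.\tag{2.3}$$
If $X$ has density $f$, then
$$\Psi_{n,m}(f)=\theta^2\int\kappa(f)=\frac{m^2}n\,E\min\Big\{1,\Big(\frac{y_0}{f(X)}\Big)^{1+\gamma}\Big\}.\tag{2.4}$$
Since $\kappa(y)\ge cn^\gamma y$ for $y\le F$,
$$\Psi_{n,m}(f)\ge c\,\theta^2n^\gamma.\tag{2.5}$$

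Write $s(Q)$ for the side of a cube $Q$ and $|Q|$ for its volume. A dyadic cube $Q$ is a *patch* if it contains a point $x$ with $s(Q)^\beta\le f(x)<(2s(Q))^\beta$. Define
$$\Psi^+_{n,m}(f)=\theta^2\sum_{\text{patches }Q}|Q|\,\kappa(s(Q)^\beta).\tag{2.6}$$
Every $x$ with $f(x)>0$ determines a patch, so $\Psi_{n,m}\le2^\beta\Psi^+_{n,m}$ by (2.3).

Let $\mathcal N(f)$ be the set of densities $g$ that satisfy $|g-f|\le f/2$ and satisfy Assumption 1 with constant $2L$. The local minimax error is
$$\Delta^*_{n,m}(f)=\inf_{\hat P}\ \sup_{g\in\mathcal N(f)}\Delta_m(\hat P,g),$$
where $\hat P$ may depend on $f$.

Finally, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and it satisfies $\|P-Q\|_{TV}^2\le H^2\le2\|P-Q\|_{TV}$ and $H^2\le\chi^2$.

## 3. The main result.

THEOREM 3.1. *Let $n^{1/3}\le m\le n$.*

(i) *There is an estimator $\hat P$, depending only on $n,m,d,\beta$ and $L$, such that*
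$$\Delta_m(\hat P,f)\le C\,\Psi_{n,m}(f)^{1/2}\tag{3.1}$$
*for every $f$ that satisfies Assumptions 1 and 2.*

(ii) *Let $n\to\infty$, let $m=m_n$, and let $f=f_n$ satisfy Assumptions 1 and 2 with fixed constants. Then*
$$\Delta^*_{n,m}(f)\to0\quad\text{if and only if}\quad\Psi_{n,m}(f)\to0.\tag{3.2}$$
*If $\Psi_{n,m}(f)\to\infty$, then $\Delta^*_{n,m}(f)\to1$.*

The proof uses three lemmas, which are established in the Appendix. The first contains the construction and does not need Assumption 2.

LEMMA 3.2. *There is an estimator $\hat P$, depending only on $n,m,d,\beta$ and $L$, such that $\Delta_m(\hat P,f)\le C\,\Psi^+_{n,m}(f)^{1/2}$ for every $f$ that satisfies Assumption 1.*

LEMMA 3.3. *Under Assumptions 1 and 2 there is a countable family $\mathcal R$ of disjoint cubes such that*
$$c\,s(Q)^\beta\le f\le C\,s(Q)^\beta\quad\text{on each }Q\in\mathcal R,\tag{3.3}$$
*and*
$$\Psi^-:=\theta^2\sum_{Q\in\mathcal R}|Q|\,\kappa(s(Q)^\beta)\ \asymp\ \Psi_{n,m}(f)\ \asymp\ \Psi^+_{n,m}(f).\tag{3.4}$$

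LEMMA 3.4. *Let $n\to\infty$ and $\theta\to0$. Let $f=f_n$ satisfy Assumption 1, let $\mathcal R=\mathcal R_n$ be a family of disjoint cubes satisfying (3.3), and define $\Psi^-$ as in (3.4). If $\liminf\Psi^->0$, then $\liminf\Delta^*_{n,m}(f)>0$. If $\Psi^-\to\infty$, then $\Delta^*_{n,m}(f)\to1$.*

PROOF OF THEOREM 3.1. Part (i) follows from Lemmas 3.2 and 3.3.

Every $g\in\mathcal N(f)$ satisfies Assumptions 1 and 2 with constants $2L$ and $3L'$, and $\Psi_{n,m}(g)\le2\Psi_{n,m}(f)$ by (2.3). Part (i) therefore gives $\Delta^*_{n,m}(f)\le C\Psi_{n,m}(f)^{1/2}$.

For the lower bounds put $m'=\min(m,\lfloor n^{1-\gamma/4}\rfloor)$. Then $\Delta^*_{n,m}\ge\Delta^*_{n,m'}$ and $m'/n\to0$. By (2.5), $\Psi_{n,m'}(f)\ge\min\{\Psi_{n,m}(f),cn^{\gamma/2}\}$. Now apply Lemmas 3.3 and 3.4 with $m'$ in place of $m$, passing to a subsequence for the necessity in (3.2). □

Regard $m$ as a real variable in (1.4). For $t\ge1$,
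$$t^{2-\gamma}\Psi_{n,m}\le\Psi_{n,tm}\le t^2\Psi_{n,m}.\tag{3.5}$$
Hence the equation $\Psi_{n,m}(f)=1$ has a unique root $m^*=m_n^*(f)$, and the condition in (3.2) says that $m=o(m^*)$. We now compute this critical size.

PROPOSITION 3.5. *Let $f$ be fixed and satisfy Assumptions 1 and 2, and allow constants to depend on $f$. If $\beta\le d/4$, then $m^*\asymp\sqrt n$. If $\beta>d/4$, then $m^*/\sqrt n\to\infty$, and the following statements hold.*

(i) *If $P\{f(X)\le y\}\asymp y^b$ as $y\to0$, where $0<b<1+\gamma$, then*
$$m^*\asymp n^{\{2\beta+2d+b(2\beta-d)\}/(4\beta+4d-bd)}.$$
*This applies with $b=1-d/\alpha$ if $f(x)\asymp(1+|x|)^{-\alpha}$ and $\alpha>d$.*

(ii) *If $f$ is a normal density, then*
$$m^*\asymp n^{(4\beta+d)/(4\beta+3d)}(\log n)^{(2-d)(\beta+d)/(4\beta+3d)}.$$

(iii) *If $\int_{\{f>0\}}f^{-\gamma}<\infty$, then $m^*\asymp n^{4\beta/(4\beta+d)}$.*

PROOF. At $m=\sqrt n$ we have $y_0=n^{(d-4\beta)/(4\beta+4d)}$. By (2.4), $\Psi_{n,\sqrt n}(f)\asymp1$ if $\beta\le d/4$. If $\beta>d/4$, it tends to zero by dominated convergence. Together with (3.5), this proves the first two claims.

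Let $\beta>d/4$. By (2.5), $\sqrt n\le m^*\le n$ for large $n$. In this range $y_0\to0$ and $\log(1/y_0)\asymp\log n$. Summing over the events $2^jy_0<f(X)\le2^{j+1}y_0$ shows that the expectation in (2.4) has order $y_0^b$ in case (i). In case (ii), the tail of the $\chi^2_d$ law gives $P\{f(X)\le y\}\asymp y(\log(1/y))^{d/2-1}$, and the same summation gives the order $y_0(\log n)^{d/2-1}$. In case (iii) the order is $y_0^{1+\gamma}$. Substitute (2.2) and solve for $m$. □

The next result allows arbitrary zero sets in every dimension.

PROPOSITION 3.6. *Let $\beta>d/4$, and let $L$ exceed a constant depending on $d$ and $\beta$. Let $\mathcal F$ consist of all densities that satisfy Assumption 1 and vanish outside $[0,1]^d$. For $n^{1/3}\le m\le n$,*
$$\inf_{\hat P}\sup_{f\in\mathcal F}\Delta_m(\hat P,f)\to0\quad\text{if and only if}\quad m=o(m_0),\qquad m_0=n^{(4\beta+d)/(4\beta+3d)}.$$

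PROOF. For $f\in\mathcal F$, the patches of a given side are disjoint and lie in a fixed bounded set. The sum of $\kappa(s^\beta)$ over dyadic $s$ is at most $C\kappa(y_0)$. Thus
$$\Psi^+_{n,m}(f)\le C\,\frac{m^2}n\,y_0=C\,(m/m_0)^{(4\beta+3d)/(2\beta+2d)},$$
and Lemma 3.2 gives sufficiency.

Suppose that $m/m_0$ is bounded away from zero along a subsequence. Then $y_0\to0$ along it. Take two densities $g_1,g_2$ proportional to $(1/25-|x-x_i|^2)_+^{\lceil\beta\rceil+1}$, with disjoint supports in the cube, and put $f_n=(1-y_0)g_1+y_0g_2$. For large $L$, these densities satisfy Assumption 1 with constant $L/2$, and the corresponding neighbourhoods lie in $\mathcal F$. The functions $f_n^{1/\beta}$ are uniformly Lipschitz, so Assumption 2(b) holds. By (2.4), $\Psi_{n,m}(f_n)\ge c(m^2/n)y_0$. Theorem 3.1(ii) gives necessity. □

## 4. Further remarks.

REMARK 4.1. Roughly speaking, the estimator smooths with a bandwidth of order $(mf(x)/n^2)^{1/(2\beta+d)}$ where $f(x)\ge y_0$, and keeps observations as atoms where $f(x)<y_0$. The integral in (1.4) counts the smoothing windows and the atoms, each of which adds order $\theta^2$ to the squared Hellinger distance. This bandwidth shrinks in the tails, whereas the effective bandwidth $h/f(x)$ found by HR for (1.1) grows there.

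REMARK 4.2. A bound based on $mH^2(\hat P,P_f)\to0$ cannot give these results. Over $\mathcal F$, the squared Hellinger error of any estimator has order at least $n^{-2\beta/(2\beta+d)}$, while $m_0$ exceeds $n^{2\beta/(2\beta+d)}$ by a power of $n$. The gain is visible in (A.7) below, where the squared bias is multiplied by $\theta$ and the fluctuations only by $\theta^2$.

REMARK 4.3. Over $\mathcal F$, the estimator can be turned into a density by convolving it with the uniform law on a ball of radius $\varepsilon\le1$. This increases $\Delta_m$ by at most $Cm\varepsilon^{\min(\beta,1)}$, which is negligible for $\varepsilon$ a suitable negative power of $n$.

REMARK 4.4. The lower bound concerns independent draws from a fitted distribution. It does not apply to subsampling without replacement. The estimator uses $\beta$ and $L$, and we have not tried to make its constants practical. If both parts of Assumption 2 fail, Lemmas 3.2 and 3.4 still apply, but we do not claim that the resulting bounds match for each individual $f$.

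## APPENDIX

Two auxiliary lemmas precede the construction. For a finite measure $\nu$ and $v\in L^1(\nu)$, put
$$\|v\|_\nu=\inf_{v=v_1+v_2}\big\{\|v_1\|_{L^1(\nu)}+\|v_2\|_{L^2(\nu)}\big\},\qquad I_\nu(v)=\int\min(|v|,v^2)\,d\nu .$$
The functions $v$ and $|v|$ have the same norm, and
$$\|v\|_\nu\le I_\nu(v)+I_\nu(v)^{1/2},\qquad I_\nu(v)\le2\|v\|_\nu+4\|v\|_\nu^2.\tag{A.1}$$
For the first inequality, split $v$ according to whether $|v|>1$. For the second, use $\min(|v|,v^2)\le2|v_1|+4v_2^2$.

The first lemma plays the part of the reweighting that bounds leverage scores in Cohen et al. (2015).

LEMMA A.1. *A subspace $\mathcal W\subset L^1(\nu)$ of dimension $D$ has a basis $\phi_1,\dots,\phi_D$ with $\|\phi_i\|_\nu=1$ and the following property. There are functions $\chi_i$ with $|\chi_i|\le1$ and $\int\chi_i^2\,d\nu\le1$ such that, for $v\in\mathcal W$,*
$$v=\sum_i\phi_i\int\chi_iv\,d\nu,\qquad\Big|\int\chi_iv\,d\nu\Big|\le\|v\|_\nu .$$

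PROOF. By Auerbach's lemma, $\mathcal W$ has a basis of unit vectors whose coordinate functionals have norm one. Extend these functionals to $(L^1(\nu),\|\cdot\|_\nu)$ by the Hahn–Banach theorem. Each extension is bounded by the $L^1$ norm, so it is represented by a function with $|\chi_i|\le1$. It is also bounded by the $L^2$ norm, so $\int\chi_i^2\,d\nu\le1$. □

The second lemma supplies the bounded correction. It uses the product formula that underlies the Poisson estimator of Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006).

LEMMA A.2. *Let $J\ge1$, $|\chi|\le1$ and $\int\chi^2d\nu\le1$. Let $\Pi_1,\dots,\Pi_J$ be independent Poisson processes with intensity $(1+w)\nu$, where $\|w\|_{L^2(\nu)}\le\eta\le1/8$. There is a statistic $\psi$ of these processes, not depending on $w$, such that*
$$|\psi|\le4^{J+1},\qquad\Big|E\psi-\int\chi w\,d\nu\Big|\le C_J\,\eta^{J+1}.$$

PROOF. Put $g=\mathrm i\chi-\chi^2$, so that $|1+g|^2=1-\chi^2+\chi^4\le1$. Define
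$$Z_l=\exp\Big(-\int g\,d\nu\Big)\prod_{x\in\Pi_l}(1+g(x)),\qquad\psi=\operatorname{Im}\sum_{j=1}^J\frac{(-1)^{j-1}}j\prod_{l=1}^j(Z_l-1).$$
Then $|Z_l|\le\exp(\int\chi^2d\nu)\le e$, which gives the bound on $\psi$.

The generating functional of the Poisson process gives $EZ_l=e^z$, where $z=\int gw\,d\nu$. Here $|z|\le\sqrt2\,\eta$ and $\operatorname{Im}z=\int\chi w\,d\nu$. By independence, $E\psi$ is the imaginary part of the $J$th partial sum of the series for $\log\{1+(e^z-1)\}=z$. Since $|e^z-1|\le2\eta$, the remainder is at most $C_J\eta^{J+1}$. □

PROOF OF LEMMA 3.2. By (2.5), the claim is trivial if $n$ is bounded or $\theta>n^{-\gamma/4}$. We therefore assume that $n$ is large and $\theta\le n^{-\gamma/4}$. Put
$$R=\big\lceil n^{\gamma/(8(2\beta+d))}\big\rceil,\qquad\eta=R^{-1/3},\qquad J=\lceil12(2\beta+d)/\gamma\rceil .$$
Then
$$R^{2\beta+d}\theta\le Cn^{-\gamma/8},\qquad\eta^{2J+2}\le n^{-1}\le\theta,\qquad\eta^{-2}\log^2n\le CR^d.\tag{A.2}$$

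*Step 1. Reduction to Poisson processes.* Let $N=n/(2J+6)$. Allocating the observations to groups of independent Poisson sizes produces $J+3$ independent Poisson processes
$$\Pi_{\rm sel},\ \Pi_{\rm pil},\ \Pi_{\rm copy},\ \Pi_1,\dots,\Pi_J,$$
each with intensity $Nf$. The allocation fails with probability at most $e^{-cn}$.

From these processes we shall build a finite nonnegative measure $\Lambda$, and we take $\hat P=\Lambda/\Lambda(\mathbb R^d)$. If $\Lambda=0$ or the allocation fails, $\hat P$ is arbitrary.

Put $\vartheta=2m/N\asymp\theta$. Let $\mathcal L$ be the law of a point process that, given $\Lambda$, is Poisson with intensity $\vartheta\Lambda$. Let $\mathcal L_0$ be the Poisson law with intensity $2mf$. When such a process has at least $m$ points, counted with multiplicity, select $m$ of them at random without replacement. The selected points are independent with law $\hat P$ in the first case, given $\Lambda$, and with law $P_f$ in the second. Too few points occur with probability at most $e^{-cm}$ under $\mathcal L_0$, and hence at most $e^{-cm}+\|\mathcal L-\mathcal L_0\|_{TV}$ under $\mathcal L$. Therefore
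$$\Delta_m(\hat P,f)\le2\|\mathcal L-\mathcal L_0\|_{TV}+Ce^{-cm}.\tag{A.3}$$

*Step 2. The pilot.* For the $O(\log n)$ integers $j\ge0$ with $y_j:=2^jy_0\le F$, put
$$r_j=(\theta y_j/n)^{1/(2\beta+d)}.$$
Then $r_j^{-d}=\kappa(y_j)\le ny_j$, and so $r_j^{2\beta}\le\theta y_j^2$. Partition $\mathbb R^d$ into cubes of side $Rr_j$, called the *blocks* of level $j$. A pair $(j,B)$ is *selected* if the block $B$ contains a point of $\Pi_{\rm sel}$.

Fix a selected pair, and write $y=y_j$ and $r=r_j$. Add to $\Pi_{\rm pil}$ on $B$ an independent simulated Poisson process of constant intensity $Ny$. The sum has intensity $Ng$, where $g=f+y$.

Express polynomials in coordinates that make $B$ a unit cube. Let $\mathcal Q$ consist of the $q\in\mathcal P$ whose coefficients are integer multiples of $(Rr)^\beta$ and that satisfy $y/2\le q\le3F$ on $B$. Since $r^d\ge1/(nF)$, the set $\mathcal Q$ has at most $n^C$ members.

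Put $\delta=C_1(Rr)^\beta$ for a large constant $C_1$. By (A.2), $\delta\le y/16$ and $n\delta^2|B|/y\le1/2$. Rounding the coefficients of a polynomial in (2.1) gives a $q^*\in\mathcal Q$ with $|q^*-g|\le\delta$ on $B$.

Let $\ell(q)=\sum\log q(x)-N\int_Bq$, the sum being over the points of the augmented process, and let $\hat q$ maximize $\ell$ over $\mathcal Q$. The Poisson generating functional gives
$$Ee^{\{\ell(q)-\ell(g)\}/2}=\exp\Big\{-\frac N2\int_B(\sqrt q-\sqrt g)^2\Big\},\qquad Ee^{\ell(g)-\ell(q^*)}=\exp\Big\{N\int_B\frac{(g-q^*)^2}{q^*}\Big\}\le e .$$
By the second formula and Markov's inequality, $\ell(\hat q)\ge\ell(g)-6\log n$ except with probability $Cn^{-6}$. The first formula, a union bound over $\mathcal Q$ and the triangle inequality then show that, except with probability $Cn^{-6}$,
$$N\int_B(\sqrt{\hat q}-\sqrt{q^*})^2\le C\log n.\tag{A.4}$$
Let $\mathcal G$ be the event that (A.4) holds for every selected pair. Selection is independent of the fits, and the expected number of selected pairs is $O(n\log n)$. Hence $P(\mathcal G^c)\le Cn^{-4}$.

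*Step 3. The region to be smoothed.* Let $\nu_B=N\hat q\,dx$ on $B$, and let $v=(q^*-\hat q)/\hat q$. Since $(\sqrt{1+v}-1)^2\ge\min(|v|,v^2)/6$, (A.1) and (A.4) give $\|v\|_{\nu_B}\le C_2\log n$ on $\mathcal G$. Apply Lemma A.1 to $\nu_B$ and $\{P/\hat q:P\in\mathcal P\}$, and define the observable functions
$$p=\hat q-y,\qquad u=C_2(\log n)\,\hat q\sum_i|\phi_i| .$$
By Lemma A.1 and (A.1),
$$I_{\nu_B}(u/\hat q)\le C\log^2n,\qquad\text{and}\qquad|f-p|\le u+\delta\ \text{ on }B\text{ when }\mathcal G\text{ occurs}.\tag{A.5}$$
Put
$$A_{jB}=\{x\in B:\ u\le y/16,\ \ 3y/4\le p\le9y/4\}.$$
On this set $u\le\hat q\le Cp$, so that
$$N\int_{A_{jB}}(u+\delta)^2/p\le C\log^2n .$$
When $\mathcal G$ occurs, $|f/p-1|\le1/6$ and $y/2\le f\le3y$ on $A_{jB}$.

The set $A_{jB}$ misses little of the corresponding level set of $f$. Suppose that $\mathcal G$ occurs, that $x\in B\setminus A_{jB}$ and that $y\le f(x)<2y$. Then (A.5) forces $u(x)>y/16$, and hence $\hat q(x)\le4y+u(x)\le65u(x)$. Also $f(x)\le4\hat q(x)$. The first part of (A.5) therefore gives
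$$NP_f\{x\in B\setminus A_{jB}:\ y\le f(x)<2y\}\le4\nu_B\{u/\hat q\ge1/65\}\le C\log^2n.\tag{A.6}$$

Make the sets $A_{jB}$ disjoint by deleting from each one the sets of lower level. Cut each remaining set along the $R^d$ subcubes of $B$ of side $r$. Cut further, so that each resulting *piece* $S$ satisfies
$$N\int_S(u+\delta)^2/p\le\eta^2 .$$
Lebesgue measure has no atoms, so this needs at most $R^d+C\eta^{-2}\log^2n\le CR^d$ pieces for each pair $(j,B)$. Null pieces are discarded. The selected pairs and their polynomials have only countably many possible values, so all these choices are measurable.

*Step 4. The correction.* On a piece $S$ put $\nu=Np\,dx$ and $w=f/p-1$. The processes $\Pi_1,\dots,\Pi_J$ have intensity $(1+w)\nu$ on $S$. Apply Lemma A.1 anew, to $\nu$ and $\mathcal W=\{P/p:P\in\mathcal P\}$, to get functions $\phi_i$ and $\chi_i$. Let $\psi_i$ be the statistic of Lemma A.2 for $\chi_i$, and let $M=4^{J+1}$. Define
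$$S^\circ=\Big\{x\in S:\ M\sum_i|\phi_i(x)|\le1\Big\},\qquad\Lambda=\Big(1+\sum_i\psi_i\phi_i\Big)\nu\quad\text{on }S^\circ .$$
This measure is nonnegative for every sample. On the complement $E$ of the union of all the sets $S^\circ$, let $\Lambda$ be the counting measure of $\Pi_{\rm copy}$. This completes the definition of the estimator.

Since $I_\nu(\phi_i)\le6$ by (A.1), we have $\nu(S\setminus S^\circ)\le C$ and $\int_{S^\circ}\phi_i^2\,d\nu\le6$.

For the rest of this step, condition on the output of Steps 2 and 3, and suppose that $\mathcal G$ occurs. Then $|w|\le1/6$ and $\|w\|_{L^2(\nu)}\le\eta$ on each piece. Under the conditional version of $\mathcal L$, and under $\mathcal L_0$, the restrictions of the process to $E$ and to the sets $S^\circ$ are independent. We compare them one at a time.

On $S^\circ$ the two intensities are $\vartheta(1+w+h)\nu$ and $\vartheta(1+w)\nu$, where $h=\sum_i\psi_i\phi_i-w$. Let $h'$ be an independent copy of $h$, and write $\langle h,h'\rangle=\int_{S^\circ}hh'(1+w)^{-1}d\nu$. This quantity is bounded by a constant. The formula for Poisson likelihood ratios gives
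$$\chi^2=E\exp\{\vartheta\langle h,h'\rangle\}-1\le\vartheta\langle Eh,Eh\rangle+C\vartheta^2.\tag{A.7}$$

To bound $Eh$, take $x\in S$ and put $w_0=(f-P_x)/p$. The piece lies in a cube of side $r$, so
$$\int_Sw_0^2\,d\nu\le Cnr^{2\beta+d}/y=C\theta .$$
Since $p\in\mathcal P$, we have $w-w_0\in\mathcal W$. Lemma A.1 then gives
$$\sum_i\phi_i\int\chi_iw\,d\nu-w=\sum_i\phi_i\int\chi_iw_0\,d\nu-w_0 .$$
The squared $L^2(\nu)$ norm of the right side over $S^\circ$ is at most $C\theta$. By Lemma A.2 and (A.2), it follows that $\langle Eh,Eh\rangle\le C(\theta+\eta^{2J+2})\le C\theta$. Thus $\chi^2\le C\theta^2$ on each $S^\circ$.

On $E$, each point of $\Pi_{\rm copy}$ appears a Poisson$(\vartheta)$ number of times. Some point appears more than once with probability at most $\vartheta^2NP_f(E)/2$. The points that appear form a Poisson process of intensity $(1-e^{-\vartheta})Nf$, which differs from $\vartheta Nf$ on $E$ by a total mass of at most $\vartheta^2NP_f(E)/2$. The total variation distance on $E$ is therefore at most $\vartheta^2NP_f(E)$.

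Let $k$ be the number of pieces, and let $E_0$ be the complement of the union of the sets $A_{jB}$. Then $NP_f(E)\le NP_f(E_0)+Ck$. By subadditivity, the conditional squared Hellinger distance between the two laws is at most
$$C\theta^2\{k+nP_f(E_0)\}.\tag{A.8}$$

*Step 5. Counting.* Call $(j,B)$ *relevant* if $B$ contains a point where $y_j/2\le f\le3y_j$, and let $k_0$ be the number of relevant pairs. On $\mathcal G$ only relevant pairs produce pieces, so $k\le CR^dk_0$.

Split $E_0$ according to whether $f<y_0$ or $y_j\le f<2y_j$. On $\mathcal G$, a selected relevant pair contributes at most $C\log^2n$ to $nP_f(E_0)$, by (A.6). The expected contribution of a relevant pair through not being selected is at most $nP_f(B)e^{-NP_f(B)}\le C$. Also $nP_f\{f<y_0\}\le\int\kappa(f)$. Hence
$$E\big[\{k+nP_f(E_0)\}1_{\mathcal G}\big]\le CR^dk_0+\int\kappa(f).$$

Each relevant block of level $j$ meets a patch $Q$ with $s(Q)^\beta\asymp y_j$, and $s(Q)\ge Rr_j$ by (A.2). A given patch arises in this way for a bounded number of levels. For each of them it meets at most $C|Q|(Rr_j)^{-d}$ blocks. Since $r_j^{-d}=\kappa(y_j)\asymp\kappa(s(Q)^\beta)$, we obtain $\theta^2R^dk_0\le C\Psi^+_{n,m}(f)$.

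Averaging over the pilot, and using (A.3), (A.8) and Jensen's inequality, gives
$$\Delta_m(\hat P,f)\le C\Psi^+_{n,m}(f)^{1/2}+Cn^{-4}+Ce^{-cm}.$$
By (2.5) and $m\ge n^{1/3}$, the first term absorbs the other two. □

PROOF OF LEMMA 3.3. Let $\Gamma\ge2^\beta$ be a large constant. Call a dyadic cube of side $s$ *steep* if $\sup_Qf>\Gamma s^\beta$, and *balanced* if $s^\beta\le\sup_Qf\le\Gamma s^\beta$. Write $\omega(Q)=|Q|\kappa(s(Q)^\beta)$.

*Step 1. Comparison of patches with balanced cubes.* We show that
$$\sum_{\text{patches}}\omega(Q)\le C\sum_{\text{balanced}}\omega(Q).\tag{A.9}$$
Under Assumption 2(b), every patch is balanced when $\Gamma$ is large. Suppose instead that $\beta\gamma<1$.

We use the following consequence of the main theorem of Wongkew (1993). For a nonzero $P\in\mathcal P$ and $0<t\le\sqrt d$, the set of points within distance $t$ of $\{x\in[0,1]^d:P(x)=0\}$ has volume at most $C(d,\beta)t$. Hence, for every integer $h\ge1$, the zeros of $P$ meet at most $C_02^{h(d-1)}$ of the closed dyadic subcubes of $[0,1]^d$ of side $2^{-h}$. Here $C_0\ge1$ does not depend on $h$. Fix $h$ so that $\varepsilon:=(\log_2C_0)/h<1-\beta\gamma$.

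We claim that, for $\Gamma$ large, the set $\{f\le(2s)^\beta\}$ meets at most $C_02^{h(d-1)}$ of the dyadic subcubes of side $2^{-h}s$ in any steep cube of side $s$. To see this, rescale the cube to $[0,1]^d$ and divide $f$ by its supremum there. The result is within $C/\Gamma$ of a member of $\mathcal P$, and it is at most $2^\beta/\Gamma$ on the set in question. Counterexamples with $\Gamma\to\infty$ would give, by compactness, a polynomial of supremum norm one whose zeros meet too many closed subcubes. This proves the claim.

For a patch $Q$, let $Q^*$ be the smallest dyadic cube that contains $Q$ and is not steep. It exists because $f$ is bounded. It is balanced, because it either equals $Q$ or has a steep child. Every dyadic cube $Q'$ with $Q\subset Q'\subsetneq Q^*$ is steep, and $Q$ contains a point where $f\le(2s(Q'))^\beta$. Applying the claim every $h$ generations shows that a given $Q^*$ arises from at most $C2^{i(d-1+\varepsilon)}$ patches of side $2^{-i}s(Q^*)$.

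By (2.3), each of these patches has $\omega(Q)\le2^{-id+i\beta\gamma}\omega(Q^*)$. The series $\sum_i2^{-i(1-\varepsilon-\beta\gamma)}$ converges, which proves (A.9).

*Step 2. Choice of $\mathcal R$.* Let $Q$ be balanced with side $s$, and take $x\in Q$ with $f(x)\ge s^\beta/2$. The polynomial $P_x$ is bounded by $Cs^\beta$ on $Q$. By equivalence of norms on $\mathcal P$,
$$|f(z)-f(x)|\le Cs^{\beta-1}|z-x|+L|z-x|^\beta,\qquad z\in Q.$$
So $Q$ contains a cube of side $cs$ on which $s^\beta/4\le f\le\Gamma s^\beta$.

The smaller cubes obtained from distinct balanced cubes of equal side are disjoint. They are also disjoint when the ratio of the sides exceeds $(4\Gamma)^{1/\beta}$, since $f$ then has disjoint ranges on them. Divide the values of $\log_2s$ into residue classes modulo a large constant. Let $\mathcal R$ consist of the smaller cubes from the class with the largest sum of $\omega$.

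Then (3.3) holds, and (A.9) gives $\Psi^+_{n,m}\le C\Psi^-$. Disjointness, (3.3) and (2.3) give $\Psi^-\le C\Psi_{n,m}$. Together with $\Psi_{n,m}\le2^\beta\Psi^+_{n,m}$, this proves (3.4). □

PROOF OF LEMMA 3.4. We perturb $f$ by bumps that are too small to be estimated individually. If $\hat P$ does not follow them, a linear statistic of the resample detects it. If it does, it must fluctuate, and a quadratic statistic detects that. This is a form of the bias–variance trade-off; compare Derumigny and Schmidt-Hieber (2023).

Let $a\ge1$ be a constant to be chosen. Put $\tau=a\theta$, and take $n$ so large that $\tau\le1$. In Steps 1–3, the constants $c$ and $C$ do not depend on $a$.

*Step 1. The perturbations.* For $Q\in\mathcal R$ put $y=s(Q)^\beta$ and
$$\rho=\min\big\{(\tau y/n)^{1/(2\beta+d)},\ (\tau^{1/2}y)^{1/\beta}\big\}\le s(Q).$$
Then $n\rho^{2\beta+d}/y=\tau\min(1,ny\rho^d)$. Divide $Q$ into congruent cubes with side between $\rho/2$ and $\rho$. For each resulting cell $Q_i$, put $\lambda_i=nP_f(Q_i)\asymp ny\rho^d$ and $v_i=\min(1,\lambda_i)$.

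The sum of the $v_i$ within $Q$ is at least $c|Q|\min(\rho^{-d},ny)\ge ca^{-\gamma}|Q|\kappa(y)$. We can therefore keep finitely many cells so that, with $k=\sum v_i$,
$$V:=\theta^2k\ge ca^{-\gamma}\Psi^-.\tag{A.10}$$

Fix a nonzero smooth function with integral zero, supported in the interior of the unit cube, that is nonnegative on the right half and nonpositive on the left half. Let $b_i$ be its copy rescaled to $Q_i$ and multiplied by $c_0s(Q_i)^\beta$. Put
$$f_\sigma=f+\sum_i\sigma_ib_i,\qquad\sigma_i=\pm1 .$$
Each $b_i$ satisfies (2.1), with its Taylor polynomials and constant $Cc_0$. For given $x$ and $z$, at most two of the $b_i$ contribute to the remainder. Also $|b_i|\le Cc_0y$. Thus $f_\sigma\in\mathcal N(f)$ when $c_0$ is a small constant. Moreover
$$n\int b_i^2/f\le C\tau v_i,\qquad\Big(n\int|b_i|\Big)^2\asymp\tau v_i\lambda_i.\tag{A.11}$$

Give $\sigma$ the uniform distribution. The likelihood of the data factorizes over the cells, so the $\sigma_i$ are independent given the data. Let $\bar\sigma_i$ be their posterior means. Fix the other signs, and let $p_\pm$ be the joint densities of the data when $\sigma_i=\pm1$. Then
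$$E\bar\sigma_i^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le2n\int b_i^2/f\le C\tau v_i.\tag{A.12}$$

*Step 2. Three statistics.* Fix any estimator $\hat P$. Keep the first Poisson$(m/2)$ of the $m$ draws. Up to an event of probability $e^{-cm}$, this gives a Poisson process $\Pi$ with conditional intensity $\mu=(m/2)\hat P$. A sample from $f_\sigma$ gives the intensity $\pi=(m/2)P_{f_\sigma}$ instead.

Let $\mathbb Q$ and $\mathbb P$ be the probabilities in these two experiments, including the random choice of $\sigma$. For any event $\mathcal A$ determined by $(\sigma,\Pi)$,
$$\max_\sigma\Delta_m(\hat P,f_\sigma)\ge|\mathbb Q(\mathcal A)-\mathbb P(\mathcal A)|-2e^{-cm}.\tag{A.13}$$

Let $\xi_i$ equal $1$ on the right half of $Q_i$, $-1$ on the left half, and $0$ elsewhere. We write $\mu(\xi_i)$ for $\int\xi_i\,d\mu$. Note that $\pi(Q_i)=\theta\lambda_i/2$. Put
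$$w_i=\frac{v_i}{\pi(Q_i)}\le\frac2\theta,\qquad t_i=\frac m2\int|b_i|,\qquad G=\sum_iw_i^{1/2}t_i .$$
By (A.11), $w_it_i^2\asymp a\theta^2v_i^2$, so $G\asymp a^{1/2}\theta k$.

Let $S$ range over the half cells, with $w_S=w_i$ for $S\subset Q_i$. Define
$$U=\frac1{\theta k}\sum_Sw_S\big[\{\Pi(S)-\pi(S)\}^2-\Pi(S)\big],$$
$$Y=\frac1k\sum_iw_i\Pi(Q_i),\qquad W=\frac1G\sum_i\sigma_iw_i^{1/2}\{\pi(\xi_i)-\Pi(\xi_i)\}.$$
The statistic $U$ is of the type used by Valiant and Valiant (2017).

Put $x_S=\mu(S)-\pi(S)$ and $g_i=w_i^{1/2}\{\mu(\xi_i)-(m/2)P_f(\xi_i)\}$. Given $(\sigma,\mu)$, the means of $U$, $Y$ and $W$ are, respectively,
$$\zeta=\frac1{\theta k}\sum_Sw_Sx_S^2,\qquad\zeta'=\frac1k\sum_iw_i\mu(Q_i),\qquad1-\frac1G\sum_i\sigma_ig_i .$$
When $\mu=\pi$, these equal $0$, $1$ and $0$. The conditional variances satisfy
$$\operatorname{Var}Y+\operatorname{Var}W\le\frac{2\zeta'}{\theta k}+\frac{k\zeta'}{G^2}\le\frac{C\zeta'}{aV},\qquad\operatorname{Var}U\le C\Big(\frac{1+\zeta}V+\frac{\zeta^{3/2}}{V^{1/2}}\Big).\tag{A.14}$$
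For the last bound, note that the bracket in $U$ has variance
$$2\mu(S)^2+4\mu(S)x_S^2\le C\{\pi(S)^2+x_S^2+\pi(S)x_S^2+|x_S|^3\}.$$
Multiply by $w_S^2$ and sum, using $w_S\pi(S)\le v_i\le1$ and $w_S\le2/\theta$. The four sums are at most constant multiples of $k$, $k\zeta$, $\theta k\zeta$ and $\theta^{-1/2}(\theta k\zeta)^{3/2}$. Division by $\theta^2k^2$ gives (A.14).

*Step 3. Small fluctuations force a bias.* The $g_i$ depend only on the data and the independent randomization. Conditionally on these, the second moment of $\sum\sigma_ig_i$ is at most $(1+\sum\bar\sigma_i^2)\sum g_i^2$. In both cases of the lemma, $\theta k=V/\theta\to\infty$. So (A.12) gives, with $0/0=0$,
$$E\,\frac{(\sum\sigma_ig_i)^2}{\sum g_i^2}\le1+Ca\theta k\le Ca\theta k .$$
Since $g_i=w_i^{1/2}\{(\mu-\pi)(\xi_i)+\sigma_it_i\}$, we also have $\sum g_i^2\le C\theta k(\zeta+a\theta)$. Hence
$$\frac1G\Big|\sum_i\sigma_ig_i\Big|\le Z\,(\zeta+a\theta)^{1/2}$$
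for a random variable $Z$ with $EZ^2\le C_3$, where $C_3\ge1$.

Let $0<\varepsilon<1$ and $\zeta_0=\varepsilon/(8C_3)$, and take $n$ so large that $a\theta\le\zeta_0$. By Markov's inequality, outside an event of probability $\varepsilon$, the inequality $\zeta\le\zeta_0$ implies that $W$ has conditional mean at least $1/2$.

Put $\mathcal A=\{Y>2\}\cup\{W>1/4\}$. Apply Chebyshev's inequality and (A.14), to $Y$ when $\zeta'>3$ and to $W$ when $\zeta'\le3$. Under $\mathbb P$, apply them to both statistics. This gives
$$\mathbb Q(\mathcal A^c,\ \zeta\le\zeta_0)\le\varepsilon+\frac{C_4}{aV},\qquad\mathbb P(\mathcal A)\le\frac{C_4}{aV}.\tag{A.15}$$

*Step 4. The case $\Psi^-\to\infty$.* Take $a=1$, so that $V\to\infty$. By (A.14), both $\mathbb P(U>\zeta_0/2)$ and $\mathbb Q(U\le\zeta_0/2,\ \zeta>\zeta_0)$ tend to zero, uniformly in $\hat P$. Apply (A.13) to $\mathcal A\cup\{U>\zeta_0/2\}$. This gives $\liminf\Delta^*_{n,m}(f)\ge1-\varepsilon$, and $\varepsilon$ is arbitrary.

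*Step 5. The case $\liminf\Psi^->0$.* Take $\varepsilon=1/8$. By (A.10) and $\gamma<1$, we can fix $a$ so that $C_4/(aV)\le1/16$ for large $n$. Then $V$ is bounded away from zero, and so $\operatorname{Var}U\le C(1+\zeta)^{3/2}$. In this step, constants may depend on the lower bound for $V$.

If $\mathbb Q(\mathcal A)\ge5/16$, the claim follows from (A.13) and (A.15). Otherwise (A.15) gives $\mathbb Q(\zeta>\zeta_0)\ge1/2$.

In the latter case, let $U_z$ be $U$ clipped to $[-z,z]$, where $z\ge4$. Work conditionally on $(\sigma,\mu)$. For $\zeta\ge1$, the event $U<\zeta/2$ has probability at most $C\zeta^{-1/2}$. The negative part of $U$ has mean at most $\operatorname{Var}U/\zeta\le C\zeta^{1/2}$. Hence the negative part of $U_z$ has mean at most $C\zeta^{-1/2}\min(\zeta,z)$, and
$$EU_z\ge\min(\zeta,z)\big(\tfrac12-C\zeta^{-1/2}\big).$$
This is at least $1$ when $\zeta$ exceeds a constant $\zeta_1$ that does not depend on $z$. For $\zeta\le\zeta_1$,
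$$|EU_z-\zeta|\le EU^2/z\le\zeta_0/8,$$
once $z$ is fixed as a large constant.

Thus the mean of $U_z$ is at least $\zeta_0/2-\zeta_0/8$ under $\mathbb Q$, and at most $\zeta_0/8$ under $\mathbb P$. Since $|U_z|\le z$, the two laws of $(\sigma,\Pi)$ are at total variation distance at least $\zeta_0/(8z)$. This bound does not depend on $\hat P$, and (A.13) completes the proof. □
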